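# On order-optimal randomised regularisation of the lexicographic bottleneck problem with any number of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** — We consider the combinatorial problem with $n$ ordered minimax criteria whose trajectories are subsets, of size at most $r$, of an $m$-element set. We give a randomised algorithm which makes $m$ feasibility tests and always returns a lexicographic optimum for some data within Chebyshev distance $\delta$ of the given data. For any given data, with probability at least $1-12r\ln(1+m/r)\,\varepsilon/\delta$, its answer is the same under all perturbations of norm at most $\varepsilon$. The bound does not involve $n$. For spanning trees and tours in large complete graphs, and for large assignment problems, no algorithm improves the coefficient of $\varepsilon/\delta$ by more than a constant factor. For two weaker types of stability we obtain worst-case bounds that are sharp up to logarithmic factors, in one case for algorithms limited to polynomially many feasibility tests and for $r\le\sqrt m$.

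## 1. INTRODUCTION

The qualitative theory of stability in discrete optimisation recognises the problems whose solutions withstand small errors in the data. Gurevskii and Emelichev [1] carried this out for the lexicographic bottleneck problem, and a formula for a quasistability radius was given in [2]. These results do not say how to solve a problem that is unstable, or whose stability radius is smaller than the errors. That is the question of regularisation, studied for linear criteria in [3, 4].

We ask for an algorithm whose answer is always optimal for data within $\delta$ of the input, and with high probability is constant on a whole ball around the input. This is the steadiness of [1], required of the algorithm instead of the problem. Related notions are replicability [5] and Lipschitz continuity of algorithms [6]. Two general methods apply. Rounding the data to a randomly shifted grid gives a ball of radius of order $\delta/(nm)$. The random partition scheme of [7], applied to the optimality regions, gives radius of order $\delta/\ln|T|$, but it enumerates the set $T$ of trajectories.

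Here we show that neither the dependence on $n$ nor the enumeration is needed. With $m$ feasibility tests we obtain radius of order $\delta/(r\ln(1+m/r))$, where $r$ bounds the size of a trajectory (Theorem 1), or of order $\delta/(\ln m\ln|T|)$ (Theorem 2). The first order is the best possible for the classical problems named in the abstract (Theorem 3 and Corollary 2). Theorem 4 concerns a single perturbation fixed in advance, and Theorem 5 concerns stability of the distribution of the answer.

For one linear criterion, estimates of this kind follow from the isolation lemma [8]. We use the shifting argument from its proof in [9], and exponentially distributed perturbations as in [10]. The difficulty particular to ordered minimax criteria is that an element of the optimum has two roles. It competes with other elements, and it sets the level below which ties pass to the next criterion. Making it cheaper can therefore destroy the optimum. Our algorithm perturbs each element in its first role only.

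## 2. DEFINITIONS, ALGORITHMS, AND PROPERTIES

Let $N_m=\{1,\dots,m\}$, $m\ge2$, and let $T$, $|T|\ge 2$, be a family of nonempty subsets of $N_m$, called trajectories. For $A=[a_{ij}]\in\mathbf R^{n\times m}$ and $S\subseteq N_m$ put
$$f_i(S,A)=\max_{j\in S}a_{ij},\qquad f_i(\varnothing,A)=-\infty .$$
The lexicographic set $L^n(A)$ consists of the trajectories $t$ for which the vector $(f_1(t,A),\dots,f_n(t,A))$ is lexicographically least. We write $\|B\|=\max|b_{ij}|$. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf 1=\mathbf 1_{N_m}$.

A set is *feasible* if it contains a trajectory. A *test* decides whether a given set is feasible, which amounts to a scalar bottleneck problem with weights 0 and 1. Arithmetic operations and samples from one-dimensional distributions have unit cost.

Let $\delta>0$. A *$\delta$-regulariser* is a Borel rule which assigns a trajectory $R(A)$ to each matrix $A$ and each value of a random seed, so that always
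$$R(A)\in L^n(A+B)\quad\text{for some } B \text{ with } \|B\|\le\delta .$$
The same seed is used for all matrices. The *modulus of steadiness* of $R$ is the least $\kappa$ such that
$$\mathbf P\{R(A+B)=R(A)\text{ for all }B\text{ with }\|B\|\le\varepsilon\}\ \ge\ 1-\kappa\varepsilon/\delta$$
for all $A$ and $\varepsilon>0$. The *modulus in distribution* is the least $\kappa$ such that the total variation distance between the laws of $R(A)$ and $R(A+B)$ never exceeds $\kappa\|B\|/\delta$. Rescaling the data shows that the attainable moduli do not depend on $\delta$.

The next three properties follow directly from the definitions.

**Property 1.** *Every $\delta$-regulariser satisfies $f_1(R(A),A)\le\min_{t\in T}f_1(t,A)+2\delta$.*

**Property 2.** *If the problem is stable at $A$ in the sense of [1], that is, $L^n(A+B)\subseteq L^n(A)$ for all small $B$, then $R(A)\in L^n(A)$ whenever $\delta$ is small enough.*

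**Property 3.** *If $R$ has modulus of steadiness $\kappa$, then along any fixed sequence $A_0,A_1,\dots$ the expected number of changes of the answer is at most $(\kappa/\delta)\sum_k\|A_k-A_{k-1}\|$.*

Both of our algorithms are versions of reverse deletion [11]. They keep a set $U$ of unexamined elements and a set $F$ of retained elements, initially $N_m$ and $\varnothing$. To *examine* $j\in U$, we remove it from $U$ and test $U\cup F$. If this set is feasible, $j$ is discarded. Otherwise $j$ is put into $F$. After $m$ tests $U$ is empty, and $F$ is returned.

**Property 4.** *After each examination $U\cup F$ is feasible, and every trajectory contained in it contains $F$. The returned set is an inclusion-minimal trajectory.*

**Algorithm 1.** Let $\theta\in\mathbf R^m$ have nonnegative entries. Perform stages $i=1,\dots,n$. At stage $i$, as long as $U\neq\varnothing$ and
$$\max_{j\in U}\,(a_{ij}+\theta_j)\ \ge\ f_i(F,A),\tag{1}$$
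examine the least $j$ attaining this maximum. After stage $n$, examine the remaining elements in increasing order. Denote the result by $R_1(A,\theta)$.

Note that the right-hand side of (1) is not perturbed. With a heap, the algorithm takes $O(nm+m\ln m)$ operations besides the tests.

For the second algorithm, append to $A$ a zero row with index $n+1$. Given the current sets, put $S=U\cup F$ and, for $j\in U$,
$$\sigma_j=\min_{1\le i\le n+1}\ \max\Big\{f_i(S,A)-a_{ij},\ \max_{l<i}\big(f_l(S,A)-f_l(F,A)\big)\Big\}.\tag{2}$$

**Property 5.** *For fixed $U\ne\varnothing$ and $F$, we have $\min_{j\in U}\sigma_j=0$. Replacing $A$ by $A+B$ changes each $\sigma_j$ by at most $2\|B\|$.*

To obtain the value 0, take the first $i\le n$ with $f_i(S,A)>f_i(F,A)$ and an element $j$ attaining $f_i(S,A)$. If there is no such row, take $i=n+1$ and any $j\in U$.

**Algorithm 2.** While $U\ne\varnothing$, compute $y_j=\max\{0,1-\sigma_j/(2\delta)\}$ and examine a random element $j\in U$, chosen with probability proportional to $y_j^{\,2+\ln m}$.

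This algorithm takes $O(nm^2)$ operations besides the tests.

## 3. AUXILIARY RESULTS

Given $A$, $\theta\ge0$ and any $t\in T$, put
$$x_{ij}=a_{ij}+\theta_j-f_i(t,A)\quad(i\le n),\qquad x_{n+1,j}=0 .$$
Let $i(j)$ be the first index $i$ with $x_{ij}\ge0$, and let
$$\tau_j=\big(i(j),\,-x_{i(j),j},\,j\big).$$
These triples are compared lexicographically. If none of $x_{1j},\dots,x_{nj}$ decreases, then $\tau_j$ does not increase.

**Lemma 1.** *The equality $R_1(A,\theta)=t$ holds if and only if*
$$\big(t\cup\{e:\tau_e>\tau_j\}\big)\setminus\{j\}\quad\text{is infeasible for every } j\in t.\tag{3}$$
*In this case stage $i$ examines exactly the elements with $i(j)=i$, and it ends with $f_i(F,A)=f_i(t,A)$.*

*Proof.* Let $R_1(A,\theta)=t$. Then $F\subseteq t\subseteq U\cup F$ between examinations. At the end of stage $i$, every $j\in U$ satisfies
$$a_{ij}\le a_{ij}+\theta_j<f_i(F,A).$$
Hence $f_i(F,A)=f_i(t,A)$, and $x_{ij}<0$ for $j\in U$. If $j$ is examined at stage $i$, then (1) and $\theta\ge0$ give, just before its examination,
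$$a_{ij}+\theta_j\ge f_i(U\cup F,A)\ge f_i(t,A),$$
so $x_{ij}\ge0$. This proves the last assertion, and it shows that the elements are examined in increasing order of $\tau_j$. The set tested for $j\in t$ is therefore the set in (3). It is infeasible because $j$ is retained.

Conversely, let $t$ satisfy (3). We prove by induction along the run that stage $i$ examines the elements with $i(j)=i$ in increasing order of $\tau_j$, and that $F=t\setminus U$. Suppose that this has held so far and that the current stage is $i$.

Case 1: some element of $U$ has $i(j)=i$. Take the one with the least $\tau_j$. It is the least maximiser in (1), and
$$a_{ij}+\theta_j\ge f_i(t,A)\ge f_i(F,A).$$
So it is examined next. If $j\notin t$, the tested set contains $t$, and $j$ is discarded. If $j\in t$, it is retained by (3).

Case 2: there is no such element. Then $a_{ij}\le a_{ij}+\theta_j<f_i(t,A)$ for all $j\in U$. Hence $f_i(t,A)$ is attained on $t\setminus U=F$, and the stage ends.

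After stage $n$ the remaining elements are also examined in increasing order of $\tau_j$, with the outcomes described in Case 1. Thus the result is $t$. ∎

Let $B^t$ be the matrix with entries $-\delta$ in the columns belonging to $t$ and $+\delta$ in the other columns.

**Lemma 2.** *Let $0\le\theta_j<2\delta$ for all $j$, and let $t=R_1(A,\theta)$. Suppose that $k\le n$, $t'\in T$, and $f_i(t',A+B^t)\le f_i(t,A+B^t)$ for all $i\le k$. Then $t'\subseteq U\cup F$ at the end of stage $k$, and equality holds for $i=k$. In particular, $t\in L^n(A+B^t)$.*

*Proof.* If $e$ is discarded at a stage $i\le k$, then by Lemma 1
$$a_{ie}+\delta>a_{ie}+\theta_e-\delta\ge f_i(t,A)-\delta=f_i(t,A+B^t).$$
Hence $e\notin t'$, which gives the inclusion. By Property 4, $t'$ contains the set $F$ reached at the end of stage $k$. Using Lemma 1 again, we obtain
$$f_k(t',A+B^t)\ge f_k(F,A)-\delta=f_k(t,A+B^t).\qquad∎$$

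**Lemma 3.** *Let $R_1(A,\theta)=t$ and $\|B\|\le\varepsilon$, where $\varepsilon\ge0$. Suppose that $\theta'\ge0$ and*
$$\theta'_j\le\theta_j-2\varepsilon\quad(j\in t),\qquad \theta'_j\ge\theta_j+2\varepsilon\quad(j\notin t).$$
*Then $R_1(A+B,\theta')=t$.*

*Proof.* The perturbation $B$ changes $a_{ij}-f_i(t,A)$ by at most $2\varepsilon$. So, on passing to $(A+B,\theta')$, the numbers $x_{ij}$ do not increase for $j\in t$ and do not decrease for $j\notin t$. Consequently, $\tau_j$ does not decrease for $j\in t$, and $\tau_e$ does not increase for $e\notin t$. Each set in (3) can only shrink, so it remains infeasible. It remains to apply Lemma 1. ∎

Let $\omega$ be a random vector in $(0,\delta)^m$, and let $\xi$ be independent of it and uniform on $(0,\delta)$. By Lemma 2,
$$R(A)=R_1(A,\ \omega+\xi\mathbf 1)\tag{4}$$
is a $\delta$-regulariser. For $c,s\ge0$ consider the events
$$E_t(c,s)=\{R_1(A,\ \omega+c\mathbf 1+s\mathbf 1_t)=t\},\qquad t\in T.$$

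**Lemma 4.** *For fixed $A,c,s$, no vector $\omega\ge0$ belongs to two of these events. If*
$$\sum_{t\in T}\mathbf P\,E_t(c,s)\ge1-Ks/\delta\tag{5}$$
*for all $A,c,s$, then the regulariser (4) has modulus of steadiness at most $4K+2$.*

*Proof.* By Lemma 3 with $\varepsilon=0$, the event $E_t(c,s)$ implies $R_1(A,\omega+c\mathbf 1)=t$. This proves the first assertion.

Suppose that $\xi\ge2\varepsilon$ and that $E_t(\xi-2\varepsilon,4\varepsilon)$ occurs for some $t$. The vector in this event exceeds $\omega+\xi\mathbf 1$ by $2\varepsilon$ on $t$, and is smaller than it by $2\varepsilon$ elsewhere. By Lemma 3, $R(A+B)=t$ whenever $\|B\|\le\varepsilon$. Conditioning on $\xi$, we see that the supposition fails with probability at most $2\varepsilon/\delta+4K\varepsilon/\delta$. ∎

**Lemma 5.** *Algorithm 2 is a $\delta$-regulariser.*

*Proof.* Each element has $\sigma_j<2\delta$ when it is examined. Let $t$ be the result and $v_i=f_i(t,A)$. Define $A'$ by
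$$a'_{ij}=a_{ij}+\delta\quad(j\notin t),\qquad a'_{ij}=\min\{a_{ij}+\delta,\ v_i-\delta\}\quad(j\in t).$$
Then $\|A'-A\|\le\delta$ and $f_i(t,A')=v_i-\delta$.

Suppose that a trajectory $t'$ is lexicographically better than $t$ for $A'$, with the first difference in row $k$. Since $t$ is minimal, $t'\setminus t$ is nonempty. Let $j$ be its first examined element, and consider $F$ and $S=U\cup F$ just before this examination. Then $t\cup t'\subseteq S$, and so $F\subseteq t\cap t'$. Let $i$ attain the minimum in (2).

Case 1: $i\le k$. Then $a_{ij}>f_i(S,A)-2\delta\ge v_i-2\delta$. Hence $f_i(t',A')\ge a'_{ij}>f_i(t,A')$, contrary to the choice of $t'$.

Case 2: $i>k$. Then $f_k(F,A)>v_k-2\delta$, so $a'_{ke}=v_k-\delta$ for some $e\in F$. Hence $f_k(t',A')\ge f_k(t,A')$, again a contradiction. ∎

The last lemma uses a correlation argument of the kind employed in [12]. Let $u$ be uniform on the torus $(\mathbf R/\mathbf Z)^m$, with coordinates represented in $[-1/2,1/2)$. Let $b$ be an independent uniform vector of signs, and let $u'=u+\varepsilon b$, where $0<\varepsilon\le1/16$. Then $u'$ is also independent of $b$. Denote by $A(u)$ the matrix whose first row is $(|u_1|,\dots,|u_m|)$ and whose other rows are zero. Clearly, $\|A(u')-A(u)\|\le\varepsilon$. Put
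$$W=\{j:|u_j|\le3/16\}.$$

**Lemma 6.** *Let $m\ge8$, $s=\lfloor m/8\rfloor$ and $\delta=1/32$.*

(i) *Outside an event which depends only on $u$ and has probability at most $e^{-m/32}$, the following holds. If all $s$-element sets are feasible, then every $\delta$-regulariser satisfies $R(A(u))\subseteq W$.*

(ii) *Let $\mathcal S,\mathcal S'$ be random lists, each consisting of at most $q$ sets of size at most $s$. Suppose that each of the pairs $(u,\mathcal S)$ and $(u',\mathcal S')$, taken separately, is independent of $b$. Then the probability that*
$$|S\cap S'\cap W|\ge(1-\varepsilon/2)s\tag{6}$$
*for some $S\in\mathcal S$ and $S'\in\mathcal S'$ is at most $2q\,e^{-\varepsilon^2s/2}$.*

*Proof.* (i) By Hoeffding's inequality, with probability at least $1-e^{-m/32}$ there are at least $m/8$ indices with $|u_j|\le1/8$. They form a feasible set, and Property 1 applies.

(ii) Let $g(x)=x$ for $|x|\le1/4$, and $g(x)=0$ elsewhere on the circle. Put
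$$Z=\sum_{j\in S}g(u_j)b_j,\qquad Z'=\sum_{j\in S'}g(u'_j)b_j .$$
Each $j\in S\cap S'\cap W$ contributes exactly $\varepsilon$ to $Z'-Z$. Under (6), each sum has at most $\varepsilon s/2$ other terms, of absolute value at most $1/4$. Therefore
$$Z'-Z\ge\varepsilon(1-\varepsilon/2)s-\varepsilon s/4\ge\varepsilon s/2 .$$
So $Z'\ge\varepsilon s/4$ or $Z\le-\varepsilon s/4$. Condition on $(u',\mathcal S')$ in the first case and on $(u,\mathcal S)$ in the second. For each set in the list, Hoeffding's inequality bounds the probability by $e^{-\varepsilon^2s/2}$. ∎

## 4. ANALYSIS OF STABILITY OF THE REGULARISERS

**Theorem 1.** *Let every inclusion-minimal trajectory have at most $r$ elements, where $1\le r\le m$, and put $\beta=\ln(1+m/r)$. Let the entries of $\omega$ be independent, with density proportional to $e^{\beta x/\delta}$ on $(0,\delta)$. Then, for every $n\ge1$, the $\delta$-regulariser (4) has modulus of steadiness at most*
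$$12\,r\ln(1+m/r).$$

*Proof.* We verify (5) with $K=5r\beta/2$. Put $y=\beta s/\delta$. We may assume that $ry<2/5$, since otherwise (5) is trivial. Then $s<\delta$ and $e^y-1\le3y/2$.

The sets
$$C_t=\{\omega\in(s,\delta)^m:\ R_1(A,\omega+c\mathbf 1)=t\}$$
partition $(s,\delta)^m$, and they are empty unless $t$ is minimal. The translate $C_t-s\mathbf 1_t$ lies in $(0,\delta)^m$ and in $E_t(c,s)$. Its probability equals $e^{-y|t|}\,\mathbf P\,C_t$. Moreover,
$$\mathbf P\{\omega_j\le s\}=\frac{e^y-1}{e^\beta-1}=\frac rm\,(e^y-1).$$
It follows that
$$\sum_{t}\mathbf P\,E_t(c,s)\ \ge\ e^{-ry}\big(1-r(e^y-1)\big)\ \ge\ 1-\tfrac52\,ry .$$
By Lemma 4, the modulus is at most $10r\beta+2$. Since $r\beta\ge\ln(1+m)>1$, this is at most $12r\beta$. ∎

One may always take $r=m$, which gives a modulus below $9m$. The following example shows that the usual method, which perturbs all entries independently and then solves the problem exactly, has no bound independent of $n$.

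**Example 1.** Let $T=\{\{1,2\},\{1,3\}\}$, $n\ge3$ and $\gamma=\delta\sqrt{8/(n-1)}$. Let the first $n-1$ rows of $A$ be $(0,\gamma-2\delta,-3\delta)$, and let the last row be $(0,-3\delta,3\delta)$. Add independent noise, uniform on $[-\delta,\delta]$, to all entries.

Each of the first $n-1$ criteria prefers $\{1,3\}$ with probability $\gamma^2/(8\delta^2)=1/(n-1)$, and otherwise gives a tie. Hence $\{1,3\}$ is returned with probability at least $1-1/e$. If $\gamma$ is replaced by 0 in $A$, then $\{1,2\}$ is always returned. So both moduli of this method exceed $\sqrt{n-1}/5$. For the same family, Theorem 1 gives a modulus below 22 for all $n$.

**Corollary 1.** *Suppose that some of the criteria are linear, $f_i(t,A)=\sum_{j\in t}a_{ij}$, that the others are minimax, and that $|t|\le r\le m$ for all $t\in T$. Then the bound of Theorem 1 is achieved with at most $m$ tests and one linear minimisation over the trajectories contained in a given set, with ties broken by a fixed order on $T$.*

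*Proof.* Let $k$ be the index of the first linear criterion. Perform stages $1,\dots,k-1$ of Algorithm 1 with $\theta=\omega+\xi\mathbf 1$. Then return the best trajectory $t\subseteq U\cup F$ for the weights $a_{kj}+\theta_j-\delta$.

Define $i(j)$ and $\tau_j$ with $k-1$ in place of $n$. The proof of Lemma 1 shows that $t$ is returned exactly when two conditions hold:

- condition (3) holds for those $j\in t$ with $i(j)<k$;
- $t$ is the best trajectory contained in $t\cup\{e:i(e)=k\}$.

Under the change described in Lemma 3, the first condition persists and the set in the second can only shrink. The weights do not increase on $t$ and do not decrease outside $t$. Thus Lemma 3 remains valid, and so do the probability estimates of Lemma 4 and Theorem 1.

By the proof of Lemma 2, for the matrix $A+B^t$ no trajectory beats $t$ in the first $k-1$ criteria, and those which tie with it lie in $U\cup F$. Since $0<\theta_j<2\delta$, all of these other than $t$ are strictly worse in criterion $k$. Hence $t\in L^n(A+B^t)$. ∎

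We return to minimax criteria. When the trajectories are long but few, another distribution of $\omega$ is preferable.

**Theorem 2.** *There is a distribution of $\omega$, depending only on $m$ and $\delta$, such that for all $T$ and $n\ge1$ the regulariser (4) has modulus of steadiness at most*
$$16\,(\ln|T|+2)\ln m+2 .$$

*Proof.* Put $\psi(q)=q\ln(1/q)+1/m$ and $\beta=\int_0^1dq/\psi(q)$. Since $q\ln(1/q)\ge q(1-q)\ge\frac12\min\{q,1-q\}$, we have
$$\beta\le4\ln(1+m/4)\le4\ln m.$$
Let the entries of $\omega$ be independent, with the continuous distribution function $\Phi$ determined by $\Phi(0)=0$ and $\Phi'=(\beta/\delta)\psi(\Phi)$ on $(0,\delta)$. The choice of $\beta$ gives $\Phi(\delta)=1$.

Fix $A,c,t$ and the entries $\omega_e$ with $e\notin t$. For each $j\in t$, the corresponding condition in (3) now depends only on $\omega_j+s$, and it persists when this number decreases. Hence the conditional probability of $E_t(c,s)$ is
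$$P_t=\prod_{j\in t}q_j,\qquad q_j=\Phi(z_j-s),$$
where the thresholds $z_j\in[0,\infty]$ do not depend on $s$. This function is Lipschitz in $s$, and almost everywhere
$$-\frac{dP_t}{ds}\le\frac\beta\delta\Big(P_t\ln\frac1{P_t}+\frac1m\sum_{j\in t:\ q_j>0}\ \prod_{e\in t\setminus\{j\}}q_e\Big).\tag{7}$$

Take expectations and sum over $t$. By Lemma 4, $\sum_t\mathbf EP_t\le1$. Jensen's inequality then gives $\sum_t\mathbf E[P_t\ln(1/P_t)]\le\ln|T|+1$.

If $q_j>0$, the condition for $j$ holds at $\omega_j=0$. So the expectation of the term with index $j$ in the inner sum of (7) is at most the probability of $E_t(c,s)$ with $\omega_j$ replaced by 0. For fixed $j$ these events are disjoint by Lemma 4. Therefore the second term in parentheses contributes at most 1 in total.

The left-hand side of (5) equals 1 at $s=0$. Integration in $s$ gives (5) with $K=\beta(\ln|T|+2)$, and Lemma 4 completes the proof. ∎

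The next bound places no restriction on the running time.

**Theorem 3.** *Let all trajectories have at least $r$ elements. Suppose that a random set containing each element independently with probability $p$ is feasible with probability at least $1/2$, and that $r\ln(1/p)\ge5$. Then, for every $n\ge1$, every $\delta$-regulariser has modulus of steadiness at least $r\ln(1/p)/17$.*

*Proof.* Put $\gamma=\ln(1/p)/(3\delta)$ and $\varepsilon=\ln4/(\gamma r)$. Then $\varepsilon<\delta$. Let the first row $a$ of $A$ have independent entries with density $\gamma e^{\gamma x}$ on $(-\infty,0]$, and let the other rows be zero.

Since $\mathbf P\{a_j\le-3\delta\}=p$, the event $G$ that $\{j:a_j\le-3\delta\}$ is feasible has probability at least $1/2$. On $G$, Property 1 gives $a_j\le-\delta$ for all $j\in R(A)$.

Fix the seed. Let $D_t$ be the set of those $a\in G$ for which $R(A+B)=t$ whenever $\|B\|\le\varepsilon$. The translates $D_t+\varepsilon\mathbf 1_t$ lie in $(-\infty,0]^m$. They are disjoint, because the answer on $D_t+\varepsilon\mathbf 1_t$ is $t$. Their probabilities are
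$$e^{\gamma\varepsilon|t|}\,\mathbf P\,D_t\ge4\,\mathbf P\,D_t .$$
Hence $\sum_t\mathbf P\,D_t\le1/4$.

Thus, for every seed, the answer is nonconstant on the $\varepsilon$-ball around the random matrix with probability at least $1/4$. By Fubini's theorem, the same holds for some fixed matrix and a random seed. The modulus is therefore at least $\delta/(4\varepsilon)=r\ln(1/p)/(12\ln4)$. ∎

**Corollary 2.** *In the following cases the bound of Theorem 1 is optimal up to an absolute constant factor, for every $n\ge1$.*

(1) *$T$ consists of all $r$-element subsets of $N_m$, where $r\le m/2$ and $r\ln(m/r)\ge5$.*

(2) *$T$ consists of the spanning trees of $K_N$, the Hamiltonian cycles of $K_N$, or the perfect matchings of $K_{N,N}$, and $N$ is sufficiently large. The optimal modulus then has order $N\ln N$.*

*Proof.* In the first case take $p=r/m$, since a binomial distribution with integer mean $r$ has median $r$ [13]. In the second case take $p=N^{-1/2}$. At this density, a random subgraph contains the required structure with probability tending to one [14]. ∎

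For spanning trees and assignments a test takes polynomial time, so the optimal order is attained by a polynomial algorithm.

One may hope to gain by asking for the same answer under only one perturbation, fixed before the seed is drawn. The next theorem limits this gain for methods that know $T$ only through tests.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $Q\ge1$, $r\le m/16$, and*
$$\rho=C\Big(\frac{\ln(Qm)}r+\sqrt{\frac{\ln(Qm)}m}\Big)\le1 .$$
*Suppose that an algorithm accesses $T$ only through at most $Q$ tests, and is a $\delta$-regulariser for every family $T$ of $r$-element subsets of $N_m$. Then there are such a family and matrices $A,B$ with*
$$\|B\|\le\rho\delta,\qquad \mathbf P\{R(A+B)\ne R(A)\}\ge1/2 .$$

*Proof.* Rescale so that $\delta=1/32$, and use the setting of Lemma 6 with $\varepsilon=\rho/32$. Include each $r$-element set in $T$ independently with probability $\pi=2m/\binom sr$. Since $s\ge2r$ and $r\ge C\ln m$, we have $\pi\le1/2$ for large $C$. Let $G$ be the event that all $s$-element sets are feasible. It fails with probability at most $2^me^{-2m}$.

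Run the algorithm on $A(u)$ and on $A(u')$ with the same seed, allowing at most $Q$ tests in each run. Answer tests of sets of size at most $s$ correctly, and declare all larger sets feasible. On $G$ all the answers are correct. Let $\mathcal S(T)$ and $\mathcal S'(T)$ list the tested sets of size at most $s$ in the two runs, each followed by the output of the run if this is an $r$-element set. These lists satisfy the assumptions of Lemma 6(ii) with $q=Q+1$.

Fix the seed, $u$ and $b$. Let $X(T)$ be the family of $r$-element sets contained in $S\cap S'\cap W$ for some pair $S\in\mathcal S(T)$, $S'\in\mathcal S'(T)$ which violates (6). Then
$$|X(T)|\le q^2e^{-\varepsilon r/2}\binom sr .$$

Suppose that both runs return the same $t\in T$, that $t\subseteq W$, and that no pair satisfies (6). Let $S$ and $S'$ be the first sets containing $t$ in the two lists. No earlier answer depends on whether $t\in T$. So these sets also occur in the runs for $T\setminus\{t\}$, and $t\in X(T\setminus\{t\})$. The probability of this situation is at most
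$$\sum_{|t|=r}\pi\,\mathbf P\{t\in X(T\setminus\{t\})\}\ \le\ \frac\pi{1-\pi}\,\mathbf E|X(T)|\ \le\ 4mq^2e^{-\varepsilon r/2}.$$

Combining this with Lemma 6, we find that the probability that $G$ fails or the two outputs agree is at most
$$2^me^{-2m}+e^{-m/32}+2qe^{-\varepsilon^2s/2}+4mq^2e^{-\varepsilon r/2}.$$
The condition $\rho\le1$ forces $m\ge C^2\ln2$, so this sum is below $1/2$ when $C$ is large. By averaging, we can fix $u$, $b$ and a family $T$ satisfying $G$ for which the outputs differ with probability at least $1/2$. ∎

For $r\le\sqrt m$ and $Q$ polynomial in $m$, we have $\rho=O(\ln m/r)$. Within the range of Theorem 4, such an algorithm therefore improves the worst-case bound of Theorem 1 by at most a factor $O(\ln^2m)$, even for a single perturbation.

For long trajectories there is a substantial gain if only the distribution of the answer has to be stable.

**Theorem 5.** *For all $T$ and $n\ge1$, Algorithm 2 has modulus in distribution at most*
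$$\tfrac e2\,(2+\ln m)\sqrt m .$$
*If $m$ is sufficiently large and $T$ consists of all sets of size $s=\lfloor m/8\rfloor$, then every $\delta$-regulariser has modulus in distribution at least $\sqrt s/192$.*

*Proof.* Put $k=2+\ln m$ and consider the matrices $A+\lambda B$, $0\le\lambda\le1$. Primes denote derivatives in $\lambda$. For fixed $U$ and $F$, the functions $y_j$ are continuous and piecewise linear. By Property 5,
$$|y_j'|\le\|B\|/\delta,\qquad Y=\sum_{j\in U}y_j^k\ge1.$$

Let $p_j=y_j^k/Y$, and let $j$ be drawn from this distribution. Then $p'_j/p_j$ is the variable $ky'_j/y_j$ minus its mean. By Hölder's inequality,
$$\mathbf E\Big(\frac{p_j'}{p_j}\Big)^2\le\frac{k^2\|B\|^2}{\delta^2}\cdot\frac{\sum_jy_j^{k-2}}Y\le\frac{k^2\|B\|^2}{\delta^2}\Big(\frac mY\Big)^{2/k}\le\Big(\frac{ek\|B\|}\delta\Big)^2 .$$

Let $P_\nu$ be the probability that the elements are examined in the order $\nu$. It is a product of $m$ transition probabilities. Hence, for the random order $\nu$, the ratio $P'_\nu/P_\nu$ is a sum of $m$ martingale differences, each satisfying the last estimate. For all but finitely many $\lambda$, the equality $P_\nu=0$ implies $P'_\nu=0$, and so
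$$\sum_\nu|P'_\nu|=\mathbf E\,|P'_\nu/P_\nu|\le ek\sqrt m\,\|B\|/\delta .$$
The order determines the answer. Integrating in $\lambda$ and dividing by 2 proves the first assertion.

For the second assertion, use Lemma 6 with $\delta=1/32$ and $\varepsilon=3/\sqrt s$. Given $u$ and $b$, couple the answers $t$ and $t'$ for $A(u)$ and $A(u')$ so that the probability of $t\ne t'$ equals the total variation distance. The lists $\{t\}$ and $\{t'\}$ satisfy the assumptions of part (ii). Therefore
$$\mathbf P\{t=t'\}\le e^{-m/32}+2e^{-9/2}<1/2 .$$
Thus, for some two matrices at distance at most $\varepsilon=96\delta/\sqrt s$, the laws of the answers are at distance at least $1/2$. ∎

For comparison, rounding all the data by the method of [15] gives modulus in distribution $O(\sqrt{nm})$. For the choice of one element out of $m$ under a single criterion, the optimal order is $\ln m$ [16]. We do not know whether the factor $\ln m$ in Theorem 5 can be removed.
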